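# The Exact Logarithmic Regret of Learning in a Two-Echelon Supply Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer and a supplier who learn their inventory levels from demands with an unknown distribution. For this model, Zhang, Chen, Luo and Wang proved $\tilde O(\sqrt T)$ regret for the chain and convergence at rate $\tilde O(T^{-1/4})$. Their decentralized protocol has individual regrets $\tilde O(T^{3/4})$ and $O(\log^3T)$. Under the same assumptions, we reduce all three regrets to $O(\log T)$ and obtain the optimal convergence rate $O(T^{-1/2})$. If the demand density is continuous at one quantile, we determine the local minimax regret of the chain to first order: it is $C^*\log T$ for an explicit constant $C^*$. The same constant is attained when each agent minimizes its own empirical loss under a learned linear contract and the supplier sees only orders. In fact, the regrets of our decentralized and centralized algorithms differ by $O(1)$.

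## 1 Introduction

In a supply chain, the stock that one firm should hold depends on the stock held by the others. The basic model of this dependence has a retailer (Agent 1, *he*) who serves random demand and a supplier (Agent 2, *she*) whose shortages delay his replenishment. When the demand distribution is known, it is optimal for each to order up to a fixed *base-stock* level [CS60, FZ84, CZ94]. Linear transfer payments can make these levels an equilibrium for selfish firms [CZ99].

Zhang, Chen, Luo and Wang [ZCLW23] introduced the online version, in which the distribution is learned over $T$ rounds and stock cannot be discarded. In the *centralized* setting, a planner sets both levels. In the *decentralized* setting, a contract maker sets a shortage penalty, the agents set their own levels, and Agent 2 does not observe demand. Their guarantees come without lower bounds. We determine how much regret learning costs the chain, and show that decentralization adds nothing to the leading term.

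### 1.1 Techniques and Results

**Techniques.** The chain's loss is not convex, but the Clark–Scarf decomposition describes its minimizer through two quantiles. We show that both are Lipschitz functions of the demand distribution and that their empirical versions are efficient. We also bound the cost of changing levels by the total distance the levels travel, whose expectation is bounded.

The decentralized result rests on a cancellation. The contract maker converts the desired supplier level into a penalty using the empirical distribution of *demands*. The supplier converts the penalty back into a level using the empirical distribution of *orders*. Each conversion has sampling error of order $n^{-1/2}$ after $n$ rounds. However, the two samples agree in all but $O(\log^2n)$ places, so the errors cancel to first order.

The lower bound uses the van Trees inequality. One difficulty is that the retailer's error is charged only when the supplier has enough stock, an event that the policy influences. We show that a policy gains nothing by avoiding this event.

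**Our results.** Table 1 compares the guarantees. Our algorithms need to know only the cost parameters. If the density assumption is dropped entirely, our planner still has regret $O(\sqrt T)$, which is then optimal.

| | $\mathrm{Reg}_T$ | $\mathrm{Reg}_{T,1}$ | $\mathrm{Reg}_{T,2}$ | Distance to optimal levels |
|---|---|---|---|---|
| Centralized, [ZCLW23] | $\tilde O(\sqrt T)$ | N/A | N/A | $\tilde O(T^{-1/4})$ |
| Decentralized, [ZCLW23] | $\tilde O(\sqrt T)$ | $\tilde O(T^{3/4})$ | $O(\log^3T)$ | $\tilde O(T^{-1/4})$ |
| Centralized, Theorem 3.4 | $(C^*+o(1))\log T$ | N/A | N/A | $O(T^{-1/2})$ |
| Decentralized, Theorem 3.6 | $(C^*+o(1))\log T$ | $O(\log T)$ | $O(\log T)$ | $O(T^{-1/2})$ |
| Lower bound, Theorem 3.7 | $(C^*-o(1))\log T$ | – | – | $\Omega(T^{-1/2})$ |

*Table 1. The constant $C^*$ requires continuity of the density at one point. The orders of growth in the upper bounds do not.*

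### 1.2 Related Works

The closest work is [ZCLW23]. We take from it the model, the form of the contract, the idea of computing the contract from an estimated supplier level, and the use of infrequent updates to keep orders close to demands. A recent journal article [POM26] revisits this problem. We did not have access to its full text, so Table 1 quotes [ZCLW23]. Our lower bound applies to every algorithm for the model.

The decomposition in Lemma 3.1 is classical [CS60, CZ94], as is its quantile form [HZ91]. Zhang, Gao, Wang and Zhou [ZGWZ25] give offline sample-size bounds for sample average approximation in serial systems, and our planner uses an estimator of this kind. Gradient methods for centralized multi-echelon systems appear in [YH24, LXYZ24]. The latter obtains logarithmic regret for strongly convex costs.

For a single agent, logarithmic regret under a density lower bound goes back to [HR09], which also analyzes excess stock through a queueing recursion. Logarithmic lower bounds for the newsvendor are studied in [BM13, LYZZ24], and we follow that literature in using the van Trees inequality [GL95].

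## 2 Preliminary

**Notations.** We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$ and $F^{-1}(u)=\min\{x:F(x)\ge u\}$. Constants in $O(\cdot)$ depend only on the costs and on the parameters of the assumptions in force. Throughout, $T\ge2$.

The demands $d_1,d_2,\dots$ are independent copies of a variable $X$ with distribution function $\Phi$. The assumptions are those of [ZCLW23].

**Assumption 1.** $X\in[d,D]$, where $0<d<D$.

**Assumption 2.** $X$ has a density $\phi$ with $0<\gamma\le\phi\le\Gamma$ on $[d,D]$.

The backorder cost is $p_1>0$. The holding costs satisfy $h_1\ge h_2>0$, as the formula for the optimal level in [ZCLW23] also requires. Let $\ell(y,x)=h_1(y-x)^++p_1(x-y)^+$ and $G(y)=\mathbb E\,\ell(y,X)$. Fixed base-stock levels $s=(s_1,s_2)$ have expected loss per round
$$H(s)=h_2\,\mathbb E(s_2-X)^++\mathbb E\,G\big(s_1-(X-s_2)^+\big).$$
Let $H^*=\min H$.

**Online inventory control.** At the start of round $t$, Agent 1 has inventory level $x_t$ and Agent 2 has level $z_t$. Let $y_t$ be $x_t$ plus the shipment that Agent 2 still owes. Initially $x_1=y_1=s_{1,1}$ and $z_1=s_{1,2}$, for targets chosen by the learner.

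After seeing $d_t$, Agent 1 picks a target $s_{t+1,1}$ and orders $o_t=(s_{t+1,1}-y_t+d_t)^+$. Agent 2 then picks a target $s_{t+1,2}$. The state becomes
$$y_{t+1}=y_t-d_t+o_t,\qquad x_{t+1}=y_{t+1}-(o_t-z_t)^+,\qquad z_{t+1}=\max\{s_{t+1,2},\,z_t-o_t\}.\tag{1}$$
These are the dynamics of [ZCLW23], where $x_t$, $y_t-d_t$ and $z_t$ are called $\hat s_{t,1}$, $\tilde s_{t,1}$ and $\hat s_{t,2}$. The expected regret of the chain is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[\ell(x_t,d_t)+h_2(z_t-o_t)^+\big]-TH^*.$$

## 3 Main Results

### 3.1 Centralized Setting

We first describe the optimum. Set $c=h_1+p_1$, $q=(h_2+p_1)/c$ and $r=p_1/c$, so that $0<r<q\le1$. Define
$$a=\Phi^{-1}(q),\qquad \Psi(S)=\mathbb E[\Phi(S-X)\wedge q],\qquad b=\Psi^{-1}(r),\tag{2}$$
$$g(y)=G(y)-h_2y,\qquad V(S)=h_2(S-\mathbb EX)+\mathbb E\,g\big(a\wedge(S-X)\big).$$

**Lemma 3.1.** *Under Assumption 1, $g$ and $V$ are convex, with right derivatives $c(\Phi-q)$ and $c(\Psi-r)$. The minimum of $H$ over $\mathbb R^2$ is $V(b)$, and it is attained at*
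$$s_2^*=\max\{b-a,\,d\},\qquad s_1^*=b-s_2^*.$$
*Every policy satisfies $\mathrm{Reg}_T\ge\sum_{t<T}\mathbb ER_t-H^*$, where $S_t=y_t+z_t$ and*
$$R_t=\big[V(S_t)-V(b)\big]+\big[g(x_{t+1})-g(a\wedge(S_t-d_t))\big].$$
*Both brackets are nonnegative.*

Thus $b$ is the optimal total stock. If $b-a>d$, then $s^*=(a,b-a)$ is the optimum identified in [ZCLW23]. Otherwise every pair $(b-z,z)$ with $0\le z\le d$ is optimal, and $s^*$ selects one of them.

The next lemma shows that both quantiles are stable. Let $\nu=\min\{r,q-r\}$.

**Lemma 3.2.** *Let $F$ be the distribution function of any law on $[d,D]$, define $a_F,\Psi_F,b_F$ from it by (2), and let $\varepsilon=\|F-\Phi\|_\infty$.*

1. *Under Assumption 1, $|\Phi-q|\le\varepsilon$ strictly between $a$ and $a_F$, and $|\Psi-r|\le2\varepsilon$ strictly between $b$ and $b_F$.*
2. *Under Assumptions 1 and 2, $\Psi$ has the continuous derivative*
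$$\psi(S)=\int_d^a\phi(x)\phi(S-x)\,\mathrm dx\ \ge\ \gamma\min\{\Psi(S),\,q-\Psi(S)\},\tag{3}$$
*and $|a_F-a|\le\varepsilon/\gamma$ and $|b_F-b|\le8\varepsilon/(\gamma\nu)$.*

Actual inventories may differ from the targets. We control the difference by the path length $P_T=\sum_{t\le T}\|s_{t+1}-s_t\|_1$.

**Lemma 3.3.** *Under Assumption 1, if all targets lie in $[0,3D]$, then*
$$\sum_{t=1}^T\big(|z_t-s_{t,2}|+|o_t-d_t|\big)+\sum_{t=2}^T\big|x_t-s_{t,1}+(d_{t-1}-s_{t,2})^+\big|=O(P_T),$$
*and $\#\{t\le T:o_t\ne d_t\}=O(\#\{t\le T:s_{t+1}\ne s_t\})$. If also each $s_t$ is a function of $d_1,\dots,d_{t-2}$, then*
$$\mathrm{Reg}_T=\sum_{t\le T}\mathbb E[H(s_t)-H^*]+O(1+\mathbb EP_T).\tag{4}$$

To reach the best constant, the planner must use almost all available data, so our epochs grow more slowly than geometrically. Let
$$n_1=1,\qquad n_{m+1}=n_m+\lceil n_m/\sqrt m\,\rceil,\qquad I_m=\{n_m+2,\dots,n_{m+1}+1\}.$$

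> **Algorithm 1 (central planner).** Use zero targets in rounds 1 and 2. At the end of round $n=n_m$:
> 1. Form the empirical distribution function $\hat\Phi$ of $d_1,\dots,d_n$, and compute $\hat a,\hat\Psi,\hat b$ from it by (2).
> 2. Set $\hat s_2=\max\{\hat b-\hat a,\ \min_{i\le n}d_i\}$ and $\hat s_1=\hat b-\hat s_2$. Use $s_t=\hat s$ for all $t\in I_m$.

The leading constant is
$$C^*(\phi)=\frac{h_1+p_1}{2}\left[\Phi(b-a)\,\frac{q(1-q)}{\phi(a)}+\frac{\sigma^2}{\psi(b)}\right],$$
where $\sigma^2=\operatorname{Var}\xi_b(X)$ and
$$\xi_S(x)=\big(\Phi(S-x)\wedge q\big)+\big(\Phi(S-x)-\Phi(S-a)\big)^+.$$
The first term is the cost of learning the retailer's level, weighted by the probability that the supplier fills his order. The second is the cost of learning the total stock. For example, one instance simulated in [ZCLW23] has uniform demand on $[1,4]$ and $(h_1,h_2,p_1)=(0.3,0.1,0.5)$. There $a=3.25$, $b=5.75$, $\psi(b)=1/6$, $\sigma^2=1/8$ and $C^*=33/80$.

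Let $\mathcal N_\eta(\phi)$ be the set of densities lying between $(1-\eta)\phi$ and $(1+\eta)\phi$. Continuity of a density is always meant relative to $[d,D]$.

**Theorem 3.4.** *Algorithm 1 has the following guarantees.*

1. *Under Assumptions 1 and 2, $\mathrm{Reg}_T=O(\log T)$. With probability at least $1-\delta$, $\|s_T-s^*\|=O\big(\sqrt{\log(2/\delta)/T}\big)$.*
2. *If moreover $\phi$ is continuous at $a$, then*
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\mathcal N_\eta(\phi)}\frac{\mathrm{Reg}_T}{\log T}\le C^*(\phi).$$
3. *Under Assumption 1 alone, $\mathrm{Reg}_T=O(\sqrt T)$.*

The proofs are in Appendix A.

### 3.2 Decentralized Setting with Contracts

Agent 1 now bears all backorder costs, and Agent 2 pays him $\omega_t$ per unit that she ships late. Her loss in round $t$ is $\ell_{\omega_t}(z_t,o_t)$, where $\ell_\omega(z,o)=h_2(z-o)^++\omega(o-z)^+$.

As in [ZCLW23], each agent competes with the best fixed level, holding fixed the contracts and the other agent's realized levels or orders. With $d_0=z_0=0$,
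$$\begin{aligned}
\mathrm{Reg}_{T,1}&=\sup_s\mathbb E\sum_{t\le T}\Big[\ell(x_t,d_t)-\omega_t(o_t-z_t)^+-\ell\big(s-(d_{t-1}-z_{t-1})^+,d_t\big)+\omega_t(d_t-z_t)^+\Big],\\
\mathrm{Reg}_{T,2}&=\sup_s\mathbb E\sum_{t\le T}\big[\ell_{\omega_t}(z_t,o_t)-\ell_{\omega_t}(s,o_t)\big].
\end{aligned}$$
The information structure is also unchanged. The contract maker and Agent 1 see demands and know the costs. Agent 2 sees only orders and contract coefficients.

> **Algorithm 2 (protocol with a contract maker).** Use zero targets and $\omega_t=0$ in rounds 1 and 2. At the end of round $n=n_m$, make the following choices for epoch $I_m$.
> 1. The contract maker computes $\hat s_2$ as in Algorithm 1 and announces only $\omega=h_2\beta/(1-\beta)$, where
> $$\beta=\max\Big\{\tfrac1n\#\{i\le n:d_i<\hat s_2\},\ \tfrac rq\,n^{-2/3}\Big\}.$$
> 2. Agent 2 uses the smallest minimizer $\tilde s_2$ of $\sum_{i\le n}\ell_\omega(s,o_i)$.
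> 3. Agent 1 computes $\tilde s_2$ from his own past orders. He uses the smallest minimizer $\tilde s_1$ of $\sum_{i,j\le n}\ell\big(s-(d_i-\tilde s_2)^+,d_j\big)$.

The transfer that Agent 1 receives under a fixed level does not depend on that level. Hence both agents choose their own empirically best base-stock levels. The floor on $\beta$ prevents Agent 2 from reacting to the few unusually small orders caused by updates.

The key lemma says that the agents reproduce the planner's decision much more accurately than the planner estimates $s^*$. Write $\varepsilon_n=\|\hat\Phi-\Phi\|_\infty$.

**Lemma 3.5.** *Under Assumptions 1 and 2, all targets of Algorithm 2 lie in $[0,3D]$, and $0\le\omega_t\le p_1$. For $n=n_m$,*
$$\|\tilde s-\hat s\|=O(\varepsilon_n+n^{-2/3})\ \text{ almost surely},\qquad \mathbb E\|\tilde s-\hat s\|^2=O\big(n^{-4/3}\log^2(2n)\big).$$

**Theorem 3.6.** *Under Assumptions 1 and 2,*
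$$\sup_T\big|\mathrm{Reg}_T(\text{Algorithm 2})-\mathrm{Reg}_T(\text{Algorithm 1})\big|=O(1).$$
*Parts 1 and 2 of Theorem 3.4 hold for Algorithm 2. Its individual regrets satisfy*
$$\mathrm{Reg}_{T,1}\le\mathrm{Reg}_T+O(1)=O(\log T),\qquad \mathrm{Reg}_{T,2}\le O(\log T).$$

The proofs are in Appendix B.

### 3.3 Lower Bounds

The following bounds cover all policies, including randomized ones that know $T$ and the set of candidate distributions. Transfers cancel in the chain's loss, so the bounds also cover every decentralized protocol.

**Theorem 3.7.**

1. *Let $\phi$ satisfy Assumptions 1 and 2 and be continuous at $a$. For every $\eta\in(0,1)$,*
$$\liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\mathcal N_\eta(\phi)}\frac{\mathrm{Reg}_T}{\log T}\ge C^*(\phi)>0.$$
*Also, every estimator of $s^*$ from $T$ demands has worst-case mean squared error $\Omega(1/T)$ over $\mathcal N_\eta(\phi)$.*
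2. *Over all distributions satisfying Assumption 1, the minimax regret is $\Omega(\sqrt T)$ as $T\to\infty$.*

Taking $\phi$ uniform shows that the minimax regret under Assumptions 1 and 2 is $\Theta(\log T)$ whenever $\gamma<1/(D-d)<\Gamma$. Otherwise the assumptions allow at most one distribution. The proof is in Appendix C.

## 4 Conclusion and Future Directions

The local minimax regret of the two-echelon chain is asymptotically $C^*\log T$, whether decisions are made by a planner or by two agents under a learned contract. We prove no lower bounds for the individual regrets, whose benchmarks depend on the protocol itself. Sharp constants for longer chains, and the censored-demand question raised in [ZCLW23], are also left open here.

## A Omitted proofs in Section 3.1

### A.1 Proof of Lemma 3.1

The right derivative of $G$ is $c\Phi-p_1$, so that of $g$ is $c(\Phi-q)$. Hence $y\mapsto g(a\wedge y)$ has right derivative $c((\Phi\wedge q)-q)$. It follows that $V$ has right derivative $h_2+c(\Psi-q)=c(\Psi-r)$. These derivatives are nondecreasing. Thus $b$ minimizes $V$, and $a\wedge w$ minimizes $g$ on $(-\infty,w]$.

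Put $S=s_1+s_2$ and $Y=s_1-(X-s_2)^+=s_1\wedge(S-X)$. Then $(s_2-X)^+=S-X-Y$, so
$$H(s)=h_2(S-\mathbb EX)+\mathbb E\,g\big(s_1\wedge(S-X)\big)\ge V(S)\ge V(b).\tag{5}$$
Equality holds at $s^*$, because $s_1^*=a\wedge(b-d)$ and $X\ge d$. Since $\Psi$ vanishes below $2d$ and $\Psi(a+D)=q$, we have $b\in[2d,a+D]$ and $s^*\in[d,D]^2$. The same argument for $\hat\Phi$ gives $\hat s\in[d,D]^2$.

For any policy, (1) gives $x_{t+1}=y_t-d_t+(o_t\wedge z_t)$. Therefore $(z_t-o_t)^+=S_t-d_t-x_{t+1}$. In particular $x_{t+1}\le S_t-d_t$, so the second bracket of $R_t$ is nonnegative. Since $S_t$ is independent of $d_t$, and $x_{t+1}$ of $d_{t+1}$,
$$\mathbb E\big[h_2(z_t-o_t)^++\ell(x_{t+1},d_{t+1})\big]=\mathbb E\big[h_2(S_t-d_t)+g(x_{t+1})\big]=H^*+\mathbb ER_t.$$
Sum over $t<T$. The two loss terms that this sum omits are nonnegative. ∎

### A.2 Proof of Lemma 3.2

Write
$$\Psi_F(S)-\Psi(S)=\int\big[(F(S-x)\wedge q)-(\Phi(S-x)\wedge q)\big]\mathrm dF(x)+\int(\Phi(S-x)\wedge q)\,\mathrm d(F-\Phi)(x).$$
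The first integral has absolute value at most $\varepsilon$. So does the second, because its integrand takes values in $[0,1]$ and has half-lines as superlevel sets. Thus $\|\Psi_F-\Psi\|_\infty\le2\varepsilon$.

If $x$ is strictly between $a$ and $a_F$, then $q$ lies between $\Phi(x)$ and $F(x)$. If $S$ is strictly between $b$ and $b_F$, then $r$ lies between $\Psi(S)$ and $\Psi_F(S)$. This proves part 1.

Now let Assumption 2 hold, and let $X'$ be an independent copy of $X$. Then
$$\Psi(S)=\Pr(X'\le a,\ X+X'\le S)=\int_d^a\Phi(S-x)\phi(x)\,\mathrm dx.$$
This gives the formula for $\psi$, which is continuous as a convolution of two $L^2$ functions.

If $S\le d+D$, then $\phi(S-x)\ge\gamma\Phi(S-x)$ for $x\in[d,a]$, so $\psi(S)\ge\gamma\Psi(S)$. If $S\ge d+D$, then $\phi(S-x)\ge\gamma(1-\Phi(S-x))$ for these $x$, so $\psi(S)\ge\gamma(q-\Psi(S))$. This proves (3).

Part 1 gives $|a_F-a|\le\varepsilon/\gamma$. If $\varepsilon\le\nu/4$, then part 1 and (3) give $\psi\ge\gamma\nu/2$ between $b$ and $b_F$, so $|b_F-b|\le4\varepsilon/(\gamma\nu)$. Otherwise $|b_F-b|\le2(D-d)\le2/\gamma\le8\varepsilon/(\gamma\nu)$. ∎

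### A.3 Proof of Lemma 3.3

Suppose that $e_1=0$, $0\le e_t\le3D$ and $e_{t+1}\le(e_t+w_t-d)^+$, where $w_t\ge0$. Then $e_{t+1}\le e_t+w_t-d\,\mathbf 1\{e_{t+1}>0\}$. Summing gives
$$\#\{t\le T+1:e_t>0\}\le\frac1d\sum_{t\le T}w_t,\qquad\sum_{t\le T+1}e_t\le\frac{3D}d\sum_{t\le T}w_t.\tag{6}$$

Let $v_t=\|s_{t+1}-s_t\|_1$. Since $y_{t+1}=\max\{s_{t+1,1},y_t-d_t\}$, we may apply (6) to $e_t=y_t-s_{t,1}$ with $w_t=v_t$. Moreover,
$$|o_t-d_t|=|y_{t+1}-y_t|\le v_t+e_t+e_{t+1}.$$
Thus $\sum_t|o_t-d_t|=O(P_T)$. The counting claim also follows, because each nonzero $v_t$ is at most $6D$.

Next apply (6) to $f_t=z_t-s_{t,2}$ with $w_t=v_t+|o_t-d_t|$. This gives $\sum_tf_t=O(P_T)$. Finally, (1) gives
$$\big|x_t-s_{t,1}+(d_{t-1}-s_{t,2})^+\big|\le e_t+|o_{t-1}-d_{t-1}|+f_{t-1}+v_{t-1},$$
which completes the first claim.

The losses are Lipschitz. Up to a total error $O(1+P_T)$, the loss in round $t$ is therefore
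$$\ell\big(s_{t,1}-(d_{t-1}-s_{t,2})^+,d_t\big)+h_2(s_{t,2}-d_t)^+.$$
For $t\ge2$, its conditional mean given $d_1,\dots,d_{t-2}$ is $H(s_t)$. This proves (4). ∎

### A.4 Second moments of the estimates

**Lemma A.1.** *As $n\to\infty$, uniformly over densities satisfying Assumptions 1 and 2,*
$$n\,\mathbb E(\Phi(\hat a)-q)^2=q(1-q)+o(1),\qquad n\,\mathbb E(\Psi(\hat b)-r)^2=\sigma^2+o(1).$$

*Proof.* The variable $\Phi(\hat a)$ has the $\mathrm{Beta}(k,n+1-k)$ law with $k=\lceil nq\rceil$, which gives the first claim.

For the second, let $\Delta=\hat\Phi-\Phi$ and
$$\mathrm{err}(y)=(\hat\Phi(y)\wedge q)-(\Phi(y)\wedge q)-\Delta(y)\mathbf 1\{y\le a\}.$$
Substituting this in the definition of $\hat\Psi$ and using Fubini's theorem gives, for deterministic $S$,
$$\hat\Psi(S)-\Psi(S)=\int\xi_S\,\mathrm d\Delta+W+\int\mathrm{err}(S-x)\,\mathrm d\hat\Phi(x),\tag{7}$$
where $W=\iint\mathbf 1\{x+x'\le S,\ x\ge S-a\}\,\mathrm d\Delta(x)\,\mathrm d\Delta(x')$.

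We have $\mathrm{err}(y)=-(\hat\Phi(y)-q)^+$ for $y\le a$, and $\mathrm{err}(y)=-(q-\hat\Phi(y))^+$ for $y>a$. So $|\mathrm{err}|\le\varepsilon_n$, and $\mathrm{err}$ vanishes outside the closed interval between $a$ and $\hat a$. By Lemma 3.2, the last term of (7) has absolute value at most $\varepsilon_n(\Gamma\varepsilon_n/\gamma+2\varepsilon_n)$.

Also, $W=n^{-2}\sum_{i,j}\kappa(d_i,d_j)$ for a bounded kernel $\kappa$ with mean zero in each argument. In the expansion of $\mathbb EW^2$, a term vanishes if some index occurs exactly once. Only $O(n^2)$ terms remain, so $\mathbb EW^2=O(n^{-2})$. By Lemma D.1, the last two terms of (7) thus have $L^1$ norm $O(1/n)$.

To prove uniformity, it suffices to treat any sequence of sample sizes $n\to\infty$ and admissible densities along which $\sigma^2$ converges, say to $\sigma_\infty^2$. Fix $w\in\mathbb R$ and let $b_n=\Psi^{-1}(r+w/\sqrt n)$. By (3), $b_n-b\to0$. Since $\xi_S$ is $3\Gamma$-Lipschitz in $S$, $\operatorname{Var}\xi_{b_n}(X)\to\sigma_\infty^2$.

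For large $n$, $\Psi$ is strictly increasing near $b_n$, so
$$\big\{\sqrt n(\Psi(\hat b)-r)\le w\big\}=\{\hat b\le b_n\}=\big\{\sqrt n(\hat\Psi(b_n)-\Psi(b_n))\ge-w\big\}.$$
By (7) and the central limit theorem for bounded triangular arrays, $\sqrt n(\Psi(\hat b)-r)$ converges in law to $N(0,\sigma_\infty^2)$. Its absolute value is at most $2\sqrt n\,\varepsilon_n$, whose fourth moment is bounded. Hence its second moment converges too. ∎

### A.5 Proof of Theorem 3.4

Let $d_{(1)}\le\dots\le d_{(n)}$ be the sorted sample. We first claim that
$$H(\hat s)-H^*\le\big[V(\hat b)-V(b)\big]+\Phi\big(\hat b-(a\wedge\hat a)\big)\big[g(\hat a)-g(a)\big]+c\int_d^{d_{(1)}}\Phi(x)\,\mathrm dx.\tag{8}$$
Start from (5) with $\hat s_1=\hat a\wedge(\hat b-d_{(1)})$. Replacing $\hat s_1$ by $\hat a$ changes the argument of $g$ by at most $(d_{(1)}-X)^+$. Since $g$ is $c$-Lipschitz, this accounts for the last term. Next, $g(\hat a\wedge w)-g(a\wedge w)$ vanishes for $w\le a\wedge\hat a$, and by convexity it is always at most $g(\hat a)-g(a)$. Taking $w=\hat b-X$ proves (8).

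We have $\Phi\le\varepsilon_n$ below $d_{(1)}$. So (8) and Lemmas 3.1 and 3.2 give
$$H(\hat s)-H^*\le c\,\varepsilon_n\big(2|\hat b-b|+|\hat a-a|+d_{(1)}-d\big).\tag{9}$$

*Part 3.* The right side of (9) is $O(\varepsilon_n)$, with mean $O(n^{-1/2})$. By Lemma D.2, $P_T=O(\log^2T)$. Then (4) and Lemma D.2 give $\mathrm{Reg}_T=O(\sqrt T)$.

*Part 1.* Now $d_{(1)}-d\le\varepsilon_n/\gamma$. Lemma 3.2 gives $\|\hat s-s^*\|=O(\varepsilon_n)$, and Lemmas D.1 and D.2 give the convergence claim. They also give
$$\mathbb EP_T=O\Big(\sum_mn_m^{-1/2}\Big)=O(1).\tag{10}$$
The right side of (9) is $O(\varepsilon_n^2)$, with mean $O(1/n)$. So (4) yields $\mathrm{Reg}_T=O(\log T)$.

*Part 2.* Use the subscript $0$ for the centre of the neighbourhood, and let $\phi\in\mathcal N_\eta(\phi_0)$ with $\eta\le1/2$. These densities satisfy Assumption 2 with $\gamma/2$ and $2\Gamma$. Write $o_\eta(1)$ for quantities tending to zero with $\eta$, uniformly in $\phi$ and $n$.

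Since $\|\Phi-\Phi_0\|_\infty\le\eta$, Lemma 3.2 gives $|a-a_0|+|b-b_0|=O(\eta)$. The formulas for $\psi$ and $\xi_b$ then give $\|\psi-\psi_0\|_\infty=o_\eta(1)$ and $\sigma^2=\sigma_0^2+o_\eta(1)$.

Outside an event of probability at most $2e^{-2n\eta^2}$, we have $\varepsilon_n\le\eta$, and so $|\hat a-a_0|+|\hat b-b_0|=O(\eta)$. In that case, substitute $u=\Phi(x)$ in $c\int_a^{\hat a}(\Phi-q)$ and $u=\Psi(x)$ in $c\int_b^{\hat b}(\Psi-r)$. Continuity of $\phi_0$ at $a_0$ and of $\psi_0$ at $b_0$ gives
$$g(\hat a)-g(a)\le(1+o_\eta(1))\frac{c(\Phi(\hat a)-q)^2}{2\phi_0(a_0)},\qquad V(\hat b)-V(b)\le(1+o_\eta(1))\frac{c(\Psi(\hat b)-r)^2}{2\psi_0(b_0)}.$$
On the same event, the weight in (8) is $\Phi_0(b_0-a_0)+o_\eta(1)$. The last term of (8) is at most $c\,\Phi(d_{(1)})^2/\gamma$, whose mean is $O(n^{-2})$. Since $H(\hat s)$ is bounded, Lemma A.1 yields
$$\limsup_{n\to\infty}\ \sup_{\mathcal N_\eta(\phi_0)}n\,\mathbb E[H(\hat s)-H^*]\le C^*(\phi_0)+o_\eta(1).$$
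Sum over rounds using (4), (10) and Lemma D.2, and let $\eta\downarrow0$. ∎

## B Omitted proofs in Section 3.2

### B.1 Proof of Lemma 3.5

*Agent 1's response.* Let $\mathrm{BR}(z)$ be the $r$-quantile of the $n^2$ numbers $d_j+(d_i-z)^+$. Then $\tilde s_1=\mathrm{BR}(\tilde s_2)$. For $z\ge0$ these numbers lie in $[d,2D]$. Thus $y_t\in[0,2D]$ and $o_t\in[0,3D]$. Agent 2's target is one of the orders, so all targets lie in $[0,3D]$.

The empirical distribution function of the $n^2$ numbers, at a point $y$, is
$$\frac1n\sum_{i\le n}\min\{\hat\Phi(y),\ \hat\Phi(y+z-d_i)\}.$$
Take $z=\hat b-\hat a$. At $y=\hat a$ this expression is at least $\hat\Psi(\hat b)\ge r$. For $y<\hat a$ it is at most $\hat\Psi(y+z)<r$. Hence $\mathrm{BR}(\hat b-\hat a)=\hat a$.

Also, $\mathrm{BR}(z)+z$ is constant for $z\le d_{(1)}$. So $\mathrm{BR}(\hat s_2)=\hat s_1$ in both cases of the definition of $\hat s_2$. Since $\mathrm{BR}$ is 1-Lipschitz,
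$$|\tilde s_1-\hat s_1|\le|\tilde s_2-\hat s_2|.\tag{11}$$

*The contract.* Let $k_0=\#\{i\le n:d_i<\hat s_2\}$. If $\hat s_2=d_{(1)}$, then $k_0=0$. Otherwise $\hat s_2=\hat b-\hat a$. For $S<\hat b$ we have $q\,\hat\Phi(S-\hat a)\le\hat\Psi(S)<r$, and letting $S\uparrow\hat b$ gives $k_0/n\le r/q$. In both cases $\beta\le r/q=p_1/(h_2+p_1)$, so $\omega\le p_1$.

*Agent 2's response.* Since $\omega/(h_2+\omega)=\beta$, the level $\tilde s_2$ is the $k$-th smallest order, where $k=\lceil n\beta\rceil$. By construction,
$$\tfrac rq\,n^{1/3}\le k\le\tfrac rq\,n+1,\qquad0\le k-k_0\le n^{1/3}+1.$$
By Lemmas 3.3 and D.2, the lists $(o_i)_{i\le n}$ and $(d_i)_{i\le n}$ differ in at most $K$ places, for a deterministic $K=O(\log^2(2n))$.

The claimed bounds are trivial for $n=O(1)$, so we may assume $K<k<n-K$. Changing $K$ entries changes the number of entries below any threshold by at most $K$. With $d_{(0)}=d$, it follows that
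$$d_{(k-K)}\le\tilde s_2\le d_{(k+K)},\qquad d_{(k_0)}\le\hat s_2\le d_{(k_0+1)}.\tag{12}$$

Thus both levels lie in an interval $[d_{(i)},d_{(j)}]$ with $j-i=O(n^{1/3})$. Let $M_n$ be the largest spacing of the uniform sample $\Phi(d_1),\dots,\Phi(d_n)$ in $[0,1]$. The demands are almost surely distinct, so
$$\gamma|\tilde s_2-\hat s_2|\le\Phi(d_{(j)})-\Phi(d_{(i)})\le\min\Big\{\frac{j-i}n+2\varepsilon_n,\ (j-i)M_n\Big\}.$$
Together with (11) and Lemma D.1, this gives both bounds. ∎

### B.2 Proof of Theorem 3.6

By induction on $m$, the contract and targets for $I_m$ are functions of $d_1,\dots,d_{n_m}$. Hence (4) applies. Lemma 3.5 and Appendix A.5 give $\|\tilde s-s^*\|=O(\varepsilon_n+n^{-2/3})$. This proves the convergence claim and, as in (10), that $\mathbb EP_T=O(1)$.

*The chain.* The partial derivatives of $H$ are
$$\partial_1H=\mathbb E\,G'\big(s_1-(X-s_2)^+\big),\qquad\partial_2H=h_2\Phi(s_2)+\mathbb E\big[G'(s_1+s_2-X)\mathbf 1\{X>s_2\}\big].$$
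They are Lipschitz, because $G'$ is bounded and Lipschitz and $\phi\le\Gamma$. They vanish at the global minimizer $s^*$. Therefore
$$|H(\tilde s)-H(\hat s)|=O\big(\|\tilde s-\hat s\|\,\|\hat s-s^*\|+\|\tilde s-\hat s\|^2\big).$$
By Cauchy–Schwarz and Lemma 3.5, the mean of the right side is $O(n^{-7/6}\log^2(2n))$. By Lemma D.2, this is summable over all rounds.

Applying (4) to both algorithms shows that their regrets differ by $O(1)$. The constant is uniform over admissible densities, so the regret bounds in parts 1 and 2 of Theorem 3.4 transfer.

*Agent 1.* Fix a comparator $s$. The two transfers in round $t$ differ by at most $p_1|o_t-d_t|$, and the first round contributes at most $O(1)$. For $t\ge2$, replace $x_t$ by $s_{t,1}-(d_{t-1}-s_{t,2})^+$ and $z_{t-1}$ by $s_{t,2}$. By Lemma 3.3, the total expected error is $O(1)$, uniformly in $s$.

The supplier's holding term in $H$ does not depend on $s_1$. The regret against $s$ is therefore at most
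$$\sum_{t=2}^T\mathbb E\big[H(s_{t,1},s_{t,2})-H(s,s_{t,2})\big]+O(1).$$
Since $H(s,s_{t,2})\ge H^*$, (4) bounds this by $\mathrm{Reg}_T+O(1)$.

*Agent 2.* Replace $z_t$ by $s_{t,2}$ and $o_t$ by $d_t$. The total expected error is again $O(1)$, uniformly in the comparator.

The function $N_\omega(s)=\mathbb E\,\ell_\omega(s,X)$ has derivative $(h_2+\omega)(\Phi(s)-\beta)$. Outside $O(1)$ initial rounds, (12) gives $\tilde s_2\in[d,D]$ and $|\Phi(\tilde s_2)-\beta|\le\varepsilon_n+(K+1)/n$. Hence
$$N_\omega(\tilde s_2)-\min_sN_\omega(s)\le\frac{h_2+p_1}{2\gamma}\Big(\varepsilon_n+\frac{K+1}n\Big)^2.$$
This bounds the conditional regret in each round of the epoch against every comparator. Its mean is $O(1/n)$, so the total is $O(\log T)$. ∎

## C Omitted proofs in Section 3.3

### C.1 Proof of Theorem 3.7, part 1

Both summands of $\xi_b$ are continuous and nonincreasing. The first has mean $r\in(0,q)$. It is not constant on $[d,D]$, since $\Phi$ cannot equal $r$ on an interval. Hence $\sigma^2>0$ and $C^*>0$.

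We write the proof for $q<1$. If $q=1$, then $a=D$ for every density considered and the first term of $C^*$ vanishes. In that case, omit $\chi_a$ and the terms for estimating $a$.

**Step 1: a parametric family.** Define the bounded, mean-zero functions
$$\chi_a(x)=\frac{q-\mathbf 1\{x\le a\}}{\phi(a)},\qquad\chi_b(x)=\frac{\mathbb E\xi_b(X)-\xi_b(x)}{\psi(b)}.$$
Let the vector $u(x)$ list an orthonormal basis of their span in $L^2(\phi)$. Put $\phi_\theta=(1+\theta\cdot u)\phi$ for $\|\theta\|\le\zeta$. For small $\zeta$, these densities belong to $\mathcal N_\eta(\phi)$. A subscript $\theta$ marks quantities computed under $\phi_\theta$. In this proof, $o(1)$ refers to $\zeta\to0$, uniformly in $\theta$, time and the policy.

By Lemma 3.2, $a_\theta$ and $b_\theta$ are Lipschitz in $\theta$. We claim that, almost everywhere,
$$\nabla a_\theta=\int u\chi_a\phi+o(1),\qquad\nabla b_\theta=\int u\chi_b\phi+o(1).\tag{13}$$
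Let $U(y)=\int_{-\infty}^yu\phi$. The equation $\Phi_{\theta'}(a_{\theta'})=\Phi_\theta(a_\theta)$ reads
$$(\theta'-\theta)\cdot U(a_{\theta'})+\int_{a_\theta}^{a_{\theta'}}\phi_\theta=0.$$
Here $U(a_{\theta'})=U(a)+o(1)$, and $\phi_\theta=\phi(a)+o(1)$ on the range of integration. Since $-U(a)/\phi(a)=\int u\chi_a\phi$, this proves the first formula.

For the second, differentiation under the integral gives
$$\nabla_\theta\Psi_\theta(S)=\int(\Phi_\theta(S-x)\wedge q)\,u(x)\phi(x)\,\mathrm dx+\int_{x>S-a_\theta}U(S-x)\phi_\theta(x)\,\mathrm dx.$$
This is continuous in $(\theta,S)$, and by Fubini's theorem it equals $\int u\xi_b\phi$ at $(0,b)$. Also, $\psi_\theta(S)$ is jointly continuous and $\psi(b)>0$. The implicit function theorem gives the second formula.

**Step 2: the van Trees bound.** Draw $\theta$ from a smooth density $\lambda$ compactly supported in the open ball of radius $\zeta$, with $J=\int\|\nabla\lambda\|^2/\lambda<\infty$. Expectations now include $\theta$. Conditioning on the policy's random seed, we may assume that it is deterministic.

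For $\tau\in\{a,b\}$ and any bounded estimator $\bar\tau$ based on $n$ demands, we claim that
$$\mathbb E(\bar\tau-\tau_\theta)^2\ge(1-o(1))\frac{\int\chi_\tau^2\phi}{n+J}.\tag{14}$$
Let $v$ be the unit vector along $\int u\chi_\tau\phi$, and let $Z=\partial_v\log\big(\lambda(\theta)\prod_{i\le n}\phi_\theta(d_i)\big)$. Integration by parts and (13) give
$$\mathbb E[(\bar\tau-\tau_\theta)Z]=\mathbb E\,\partial_v\tau_\theta=\Big(\int\chi_\tau^2\phi\Big)^{1/2}+o(1),$$
because $\chi_\tau$ lies in the span of $u$. Given $\theta$, the scores of the demands are independent and centred, each with variance $\int(v\cdot u)^2\phi/(1+\theta\cdot u)=1+o(1)$. So $\mathbb EZ^2\le J+n(1+o(1))$, and Cauchy–Schwarz gives (14).

Since $s_1^*+s_2^*=b$, and clipping an estimate of $b$ to $[2d,2D]$ only improves it, (14) proves the claim about estimating $s^*$.

**Step 3: from regret to squared error.** Choose $\rho>0$ of order $\zeta$ with $|a_\theta-a|,|b_\theta-b|\le\rho$ for all $\theta$. Let $\bar a$ be the projection of $x_{t+1}$ onto $[a-\rho,a+\rho]$. Let $\bar b$ be the projection of $S_t$ onto $[b-\rho,b+\rho]$. Define
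$$\underline\phi=\inf_{\theta,\ |x-a|\le\rho}\phi_\theta(x),\qquad\underline\psi=\inf_{\theta,\ |S-b|\le\rho+\sqrt\rho}\psi_\theta(S),\qquad A=(-\infty,\ b-a-2\rho-\sqrt\rho\,].$$
Then $\underline\phi=\phi(a)+o(1)$ and $\underline\psi=\psi(b)+o(1)$. For small $\zeta$, we claim that on every sample path,
$$R_t\ge\frac c2\Big[\underline\psi\,(\bar b-b_\theta)^2+\underline\phi\,\mathbf 1\{d_t\in A\}(\bar a-a_\theta)^2\Big].\tag{15}$$

Suppose first that $S_t\ge b-\rho-\sqrt\rho$. Since $\bar b$ lies between $b_\theta$ and $S_t$, the first bracket of $R_t$ is at least $\frac c2\underline\psi(\bar b-b_\theta)^2$. If $d_t\in A$, then $S_t-d_t\ge a_\theta$. The second bracket then equals $g_\theta(x_{t+1})-g_\theta(a_\theta)$, which is at least $\frac c2\underline\phi(\bar a-a_\theta)^2$ for the same reason.

Suppose instead that $S_t<b-\rho-\sqrt\rho$. Then $\bar b=b-\rho\le b_\theta$, and the first bracket alone is at least
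$$\tfrac c2\,\underline\psi\,(b_\theta-\bar b+\sqrt\rho)^2\ge\tfrac c2\,\underline\psi\,\big[(\bar b-b_\theta)^2+\rho\big].$$
For small $\zeta$ we have $\underline\psi\rho\ge4\underline\phi\rho^2\ge\underline\phi(\bar a-a_\theta)^2$. This proves (15).

**Step 4: summation.** The estimator $\bar b$ uses $t-1$ demands, so (14) applies to it directly. The estimator $\bar a$ also uses $d_t$. Since $\phi_\theta\ge(1-o(1))\phi$,
$$\mathbb E\big[\mathbf 1\{d_t\in A\}(\bar a-a_\theta)^2\big]\ge(1-o(1))\int_A\phi(x)\,\mathbb E\big(\bar a(d_1,\dots,d_{t-1},x)-a_\theta\big)^2\,\mathrm dx.$$
Apply (14) for each fixed $x$. We have
$$\int_A\phi=\Phi(b-a)+o(1),\qquad\int\chi_a^2\phi=\frac{q(1-q)}{\phi(a)^2},\qquad\int\chi_b^2\phi=\frac{\sigma^2}{\psi(b)^2}.$$
Thus (15) gives $\mathbb ER_t\ge(C^*-o(1))/(t+J)$.

The worst-case regret is at least its average under $\lambda$. Sum over $t<T$ using Lemma 3.1, divide by $\log T$, and let $T\to\infty$ with $\zeta$ fixed. Then let $\zeta\to0$. ∎

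### C.2 Proof of Theorem 3.7, part 2

Let $X=d$ with probability $\pi$, and $X=D$ otherwise. On $[2d,d+D)$ we have $\Psi=\pi(\pi\wedge q)$. Choose $\pi_0\in(0,1)$ with $\pi_0(\pi_0\wedge q)=r$, and put $\pi_\pm=\pi_0\pm\alpha/\sqrt T$ for a small constant $\alpha>0$.

On this interval, $V$ has slope at least $\Omega(T^{-1/2})$ under $\pi_+$ and at most $-\Omega(T^{-1/2})$ under $\pi_-$. Let $w$ be its midpoint. By convexity,
$$\mathbb E_+R_t+\mathbb E_-R_t\ge\Omega(T^{-1/2})\big[{\Pr}_+(S_t\ge w)+{\Pr}_-(S_t<w)\big].$$
The two laws of $(d_1,\dots,d_T)$ have Kullback–Leibler divergence $O(\alpha^2)$. For small $\alpha$, Pinsker's inequality makes the bracket at least $1/2$. Sum over $t<T$ and apply Lemma 3.1. ∎

## D Auxiliary lemmas

**Lemma D.1.** *For every distribution, $\Pr(\varepsilon_n>x)\le2e^{-2nx^2}$, and so $\mathbb E\varepsilon_n^k=O(n^{-k/2})$ for each fixed $k$. The largest spacing $M_n$ of $n$ independent uniform points in $[0,1]$ satisfies $\mathbb EM_n^2=O(n^{-2}\log^2(2n))$.*

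*Proof.* The tail bound is the Dvoretzky–Kiefer–Wolfowitz inequality [M90], and integrating it gives the moments. Each of the $n+1$ spacings exceeds $x$ with probability at most $e^{-nx}$. Take a union bound at $x=3\log(2n)/n$ and use $M_n\le1$. ∎

**Lemma D.2.** *We have $n_{m+1}\le2n_m$ and $n_m\ge e^{\sqrt m-1}$. Hence $O(\log^2T)$ epochs begin by round $T$, and $\sum_mn_m^{-1/2}<\infty$. If $n(t)=n_m$ for $t\in I_m$, then $n(t)\ge(t-1)/2$ and $n(t)/t\to1$. In particular, $\sum_{t=3}^T1/n(t)=(1+o(1))\log T$.*

*Proof.* The recursion gives $n_{m+1}\le2n_m$ and $n_{m+1}/n_m\to1$. It also gives
$$\log n_m\ge\sum_{k<m}\log(1+k^{-1/2})\ge\sum_{k<m}\frac1{2\sqrt k}\ge\sqrt m-1.$$
The claims about $n(t)$ follow from $n_m+2\le t\le n_{m+1}+1$. ∎
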